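# Exact error bounds and the optimal convergence ball of a fourth-order family in Banach spaces under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of a three-step family of Newton-type methods with a real parameter $\beta\neq0$. Suppose that the first derivative satisfies a center-Lipschitz condition with constant $L_0$ and a Lipschitz condition with constant $L\ge L_0$. For every $\beta$, $L_0$ and $L$ we find the exact worst-case error, over all Banach spaces, of each of the three substeps of one iteration. This determines the largest ball about the solution in which the method is guaranteed to be well defined, to remain and to converge. Its radius exceeds that of Argyros, Kansal and Kanwar whenever the domain allows, and it does not tend to zero as $|\beta|\to\infty$. The upper bounds are proved under general continuity conditions, and their sharpness in the Lipschitz case. Numerical examples compare the radii.

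**Mathematics Subject Classification (2020):** 65J15, 65H10, 47J25.

**Keywords:** Local convergence, optimal radius, sharp error bound, Lipschitz condition, Fréchet derivative.

## 1. Introduction

Throughout, $B_1,B_2$ are Banach spaces, $D\subseteq B_1$ is convex, and $F:D\to B_2$ is Fréchet differentiable. We write $U(v,\rho)$ for the open ball with center $v$ and radius $\rho$, and $\bar U(v,\rho)$ for its closure. A solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

can be approximated by the family of Cordero, Gutiérrez, Magreñán and Torregrosa [6],

$$\begin{cases} y_n=x_n-F'(x_n)^{-1}F(x_n),\\ z_n=y_n-\dfrac1\beta F'(x_n)^{-1}F(y_n),\\ x_{n+1}=z_n-F'(x_n)^{-1}\big(\alpha F(y_n)+\beta F(z_n)\big),\end{cases}\tag{1.2}$$

with $\beta\in\mathbb R\setminus\{0\}$ and $\alpha=2-\frac1\beta-\beta$. We ask how close $x_0$ must be to $x^*$.

The closest earlier result is due to Argyros, Kansal and Kanwar [4, Theorem 2.1]. They assume

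$$\begin{gathered}\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|,\\ \|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\qquad \|F'(x^*)^{-1}F'(x)\|\le M,\end{gathered}\tag{1.3}$$

the first condition on $D$ and the others on $D\cap U(x^*,1/L_0)$. Their radius $\hat r$ is the root in $(0,1/L_0)$ of

$$\frac{Lt}{2(1-L_0t)}\left[1+\frac{M^2}{(1-L_0t)^2}+\frac{M\,(|\alpha|+|\beta|+1/|\beta|)}{1-L_0t}\right]=1. \tag{1.4}$$

They prove convergence from every point of $U(x^*,\hat r)$, provided that $\bar U(x^*,\hat r)\subseteq D$.

The member $\beta=1/5$ is studied in [5, 7]. Sufficient radii for related three-step methods, under Lipschitz or generalized continuity conditions, appear in [2, 3, 8]. For Newton's method, the radius $2/(3L)$ of Rheinboldt [9] and Traub and Woźniakowski [11] is optimal when only $L$ is known. Wang [12] extended this result to average Lipschitz conditions, and Argyros [1] used $L_0$ to obtain the radius $2/(2L_0+L)$. Tight worst-case analyses of Newton-type methods in one variable are given in [10]. We know of no published attained error bounds or optimal radius for the family (1.2).

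To see what is lost in (1.4), take $F(x)=x+x^2/2$ on $\mathbb R$ and $x^*=0$, so that $L_0=L=1$ and $M=2$. For $\beta=-10$ one finds $\hat r\approx0.037$, and $\hat r\to0$ as $|\beta|\to\infty$. The cause is that $\alpha F(y_n)$ and $\beta F(z_n)$ are estimated separately, although they nearly cancel. From the same constants, our theorem gives the radius $0.492$ for $\beta=-10$.

In this paper we determine exactly how much cancellation can be guaranteed. We expand $y_n$ and $z_n$ in Neumann series and compare the values of $F$ along paths through the common part of the two series. The resulting bounds do not use $M$. In the Lipschitz case, one operator attains all three of them in a given step, for every $\beta\ne0$ and all $0<L_0\le L$. Hence neither the one-step bounds nor the radius of the invariant convergence ball can be improved under these hypotheses.

Section 2 contains the convergence theorem and the proof of its sharpness. Section 3 contains the examples.

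## 2. Local convergence

We first introduce the scalar functions that enter the theorem. Let $R\in(0,\infty]$. Let $w_0,w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w_0(0)=0$. We also allow $w\equiv\infty$. Put $\rho_0=\sup\{t\ge 0:w_0(t)<1\}$. For $s\ge0$ and $0<\theta\le1$, define

$$\begin{aligned}W(s)&=\int_0^sw_0(\tau)\,d\tau,\\ J(s,\theta)&=s\int_0^1\min\Big\{w(\tau s),\ w_0\big(\theta(1-\tau)s+\tau s\big)+w_0\big(\theta(1-\tau)s\big)\Big\}\,d\tau.\end{aligned}\tag{2.1}$$

The parameter $\beta$ determines the numbers

$$\kappa=\max\{0,\beta-1,-\beta\},\qquad \lambda=\frac{\kappa}{\kappa+1},$$

$$d_j=1-\frac{j+1}{\beta},\qquad \mu_j=\min\{1,\max\{0,d_j\}\}\qquad(j\ge0).$$

The following quantities are functions of $t\in[0,\rho_0)$, and we usually omit the argument:

$$\begin{gathered}\ell=w_0(t),\qquad k=\frac{\ell}{1-\ell},\qquad \xi=J(t,1),\qquad a=\frac{\xi}{1-\ell},\\ m=\xi\sum_{j\ge0}\mu_j\ell^j,\qquad c=\xi\sum_{j\ge0}|d_j|\ell^j+\frac{W(a)}{|\beta|(1-\ell)}.\end{gathered}\tag{2.2}$$

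Clearly $m\le\min\{a,c\}$. No infinite series needs to be summed. Indeed, $m=a$ for $\beta<0$, $m=0$ for $0<\beta\le1$, and $m$ is a finite sum for $\beta>1$. Since $1+|d_j|-2\mu_j=(j+1)/|\beta|$, the value of $c$ follows from

$$|\beta|(a+c-2m)=(1+k)\big(a+W(a)\big). \tag{2.3}$$

When $\kappa>0$, put $b=m/\lambda$. Define

$$E_1=|\beta|\big(W(a)+W(c)-2W(m)\big),$$

$$E_2=\begin{cases}\kappa\big(W(c)-W(b)\big)+\lambda J(b,\lambda),&\beta<0,\\ (1-\beta)W(a)+\beta W(c),&0<\beta\le1,\\ \kappa\big(W(a)-W(b)\big)+\lambda J(b,\lambda)+(\kappa+1)\big(W(c)-W(m)\big),&\beta>1,\end{cases}$$

and

$$E=k^2\big(a+W(a)\big)+kE_1+E_2. \tag{2.4}$$

Finally, set

$$g_1(t)=\frac{a(t)}t,\qquad g_2(t)=\frac{c(t)}t,\qquad g_3(t)=\frac{E(t)}t,\qquad g_i(0)=0.$$

These functions are continuous on $[0,\rho_0)$. Continuity at $0$ follows from $W(s)\le sw_0(s)$ and $J(s,\theta)\le2sw_0(s)$. Therefore the radius

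$$r=\sup\big\{\rho\in(0,\rho_0):\ g_3(t)<1\text{ and }\max\{t,a(t),c(t)\}<R\text{ for all }t\in(0,\rho)\big\} \tag{2.5}$$

is positive.

By the *Lipschitz case* we mean

$$w_0(s)=L_0s,\qquad w(s)=Ls,\qquad 0<L_0\le L<\infty. \tag{2.6}$$

The assumption $L_0\le L$ loses nothing, since a Lipschitz constant on a ball about $x^*$ is also a center-Lipschitz constant there. In this case the minimum in (2.1) equals its first entry for $\tau\le\tau_\theta$ and its second entry for $\tau\ge\tau_\theta$, where

$$\tau_\theta=\frac{2\theta L_0}{L-L_0+2\theta L_0}\in(0,1].$$

Integration gives

$$J(s,\theta)=\frac{L_0s^2}{2}\big(1+2\theta(1-\tau_\theta)\big),\qquad g_1(t)=\frac{3L-L_0}{2(L+L_0)}\cdot\frac{L_0t}{1-L_0t}. \tag{2.7}$$

The three expressions for $E_2$ combine into

$$E_2=\frac{L_0}{2}\Big(|\beta-1|a^2+|\beta|c^2-2(\kappa+\tau_\lambda)m^2\Big), \tag{2.8}$$

where the last term is omitted if $\kappa=0$.

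Still in the Lipschitz case, the functions $a$, $m$, $c$, $a-m$ and $c-m$ are power series in $t$ that have nonnegative coefficients and are divisible by $t^2$. The same holds for $a-b$ if $\beta>1$, because $\mu_j\le d_0=\lambda$. It holds for $c-b$ if $\beta<0$, because $d_j\ge d_0=1/\lambda$. Factoring the differences of squares in the definitions of $E_1$ and $E_2$, we see that $E(t)/t^4$ is a power series with nonnegative coefficients.

Also $c\ge W(a)/|\beta|$ and $E\ge k^2a$. Hence each $g_i$ increases strictly from $0$ to $\infty$ on $[0,1/L_0)$. Let $r_i$ be the root of $g_i(t)=1$, and put

$$r^*=\min\{r_1,r_2,r_3\}.$$

With the convention $a^{-1}(\infty)=c^{-1}(\infty)=1/L_0$, we have

$$r=\min\{R,\ a^{-1}(R),\ c^{-1}(R),\ r_3\}\ \ge\ \min\{R,r^*\}. \tag{2.9}$$

In particular, $r=r_3$ for all sufficiently large $R$.

**Theorem 2.1.** *Let $\beta\ne0$. Assume that $F(x^*)=0$, that $F'(x^*)$ has a bounded inverse, and that $U(x^*,R)\subseteq D$. Assume also that*

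$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le w_0(\|x-x^*\|),\qquad x\in D, \tag{2.10}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|),\qquad x,y\in U(x^*,R). \tag{2.11}$$

*Let $r$ be given by (2.5), and let $x_0\in U(x^*,r)$. Then method (1.2) is well defined, $y_n,z_n\in U(x^*,R)$, $x_n\in U(x^*,r)$, and $x_n\to x^*$. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le g_1(t_n)\,t_n, \tag{2.12}$$

$$\|z_n-x^*\|\le g_2(t_n)\,t_n, \tag{2.13}$$

$$\|x_{n+1}-x^*\|\le g_3(t_n)\,t_n\le t_n. \tag{2.14}$$

*Every solution $y^*\in D$ of (1.1) satisfies $\|y^*-x^*\|\le W(\|y^*-x^*\|)$. In the Lipschitz case, $x^*$ is therefore the only solution in $D\cap U(x^*,2/L_0)$, and moreover*

$$t_{n+1}\le\frac{t_n^4}{r_3^3},\qquad t_n\le r_3\Big(\frac{t_0}{r_3}\Big)^{4^n}. \tag{2.15}$$

*Proof.* The method is invariant under translations and under multiplication of $F$ by an invertible operator. We may thus assume that $x^*=0$ and $F(u)=u+Q(u)$, where $Q(0)=0$ and $Q'(0)=0$.

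*Step 1: three inequalities for $Q$.* We use the mean value inequality in the following form. If $f$ is differentiable on $[0,1]$ and $\|f'\|\le g$ with $g$ continuous, then $\|f(1)-f(0)\|\le\int_0^1g$.

Taking $f(\tau)=Q(u+\tau(v-u))$ gives

$$\|Q(v)-Q(u)\|\le W(s')-W(s)\quad\text{if }\|u\|\le s,\ \ \|v-u\|\le s'-s,\ \ s'<R. \tag{2.16}$$

Now let $\|v\|\le s<R$. Taking $f(\tau)=\tau Q'(v)v+Q((1-\tau)v)$ gives

$$\|Q'(v)v-Q(v)\|\le J(s,1). \tag{2.17}$$

If $\kappa>0$, take $f(\tau)=\kappa Q\big((\lambda(1-\tau)+\tau)v\big)+Q\big(\lambda(1-\tau)v\big)$. Since $\kappa(1-\lambda)=\lambda$,

$$f'(\tau)=\lambda\Big[Q'\big((\lambda(1-\tau)+\tau)v\big)-Q'\big(\lambda(1-\tau)v\big)\Big]v.$$

Hence

$$\|\kappa Q(v)-(\kappa+1)Q(\lambda v)\|\le\lambda J(s,\lambda). \tag{2.18}$$

*Step 2: the first two substeps.* Let $t=\|x\|<\rho_0$, and suppose that $\max\{t,a(t),c(t)\}<R$. Denote by $y,z,x_+$ the points that (1.2) produces from $x$. Put

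$$S=-Q'(x),\qquad h=Q'(x)x-Q(x).$$

Then $\|S\|\le\ell<1$, and $\|h\|\le\xi$ by (2.17). Thus $\Gamma=F'(x)^{-1}=\sum_{j\ge0}S^j$ exists, and $\Gamma^2=\sum_{j\ge0}(j+1)S^j$. From $y=\Gamma h$ and $z=y-\beta^{-1}\Gamma(y+Q(y))$ we get

$$y=\sum_{j\ge0}S^jh,\qquad z=\sum_{j\ge0}d_jS^jh-\frac1\beta\sum_{j\ge0}S^jQ(y). \tag{2.19}$$

The first formula gives $\|y\|\le a<R$. So $z$ is defined, and $\|Q(y)\|\le W(a)$ by (2.16). The second formula gives $\|z\|\le c<R$, so $x_+$ is defined.

*Step 3: an identity for $x_+$.* Since $\alpha+1/\beta=2-\beta$,

$$x_+=y-2\Gamma F(y)-\beta\Gamma\big(F(z)-F(y)\big).$$

Moreover, $\beta(F(z)-F(y))=-\Gamma F(y)+\beta(Q(z)-Q(y))$. Put $K=\Gamma-I$, so that $\|K\|\le k$ and $\Gamma^2-2\Gamma=K^2-I$. Substitution yields

$$x_+=K^2\big(y+Q(y)\big)+\beta K\big(Q(y)-Q(z)\big)+\big[(\beta-1)Q(y)-\beta Q(z)\big]. \tag{2.20}$$

The first term has norm at most $k^2(a+W(a))$.

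*Step 4: the other two terms.* Consider the common part of the two series in (2.19),

$$p=\sum_{j\ge0}\mu_jS^jh.$$

Since $0\le\mu_j\le1$ and $|d_j-\mu_j|=|d_j|-\mu_j$, we have

$$\|p\|\le m,\qquad \|y-p\|\le a-m,\qquad \|z-p\|\le c-m.$$

By (2.16),

$$\|Q(y)-Q(p)\|\le W(a)-W(m),\qquad \|Q(z)-Q(p)\|\le W(c)-W(m). \tag{2.21}$$

So the second term of (2.20) has norm at most $kE_1$.

Let $Z=(\beta-1)Q(y)-\beta Q(z)$ be the third term. We claim that $\|Z\|\le E_2$. For $0<\beta\le1$ this follows from $\|Q(y)\|\le W(a)$ and $\|Q(z)\|\le W(c)$. In the other cases put $v=p/\lambda$, so that $\|v\|\le b$.

If $\beta>1$, then $\mu_j\le\lambda$ for all $j$. Hence $\|y-v\|\le a-b$, and in particular $b\le a<R$. Write

$$Z=\kappa\big(Q(y)-Q(v)\big)+\big[\kappa Q(v)-(\kappa+1)Q(p)\big]+(\kappa+1)\big(Q(p)-Q(z)\big).$$

The claim follows from (2.16), (2.18) and (2.21).

If $\beta<0$, then $p=y$ and $d_j\ge1/\lambda$ for all $j$. Hence $\|z-v\|\le c-b$, and in particular $b\le c<R$. Write

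$$Z=\kappa\big(Q(z)-Q(v)\big)+\big[\kappa Q(v)-(\kappa+1)Q(p)\big].$$

The claim follows from (2.16) and (2.18).

Thus $\|x_+\|\le E(t)$ for every $\beta\ne0$.

*Step 5: conclusion.* By (2.5), Steps 2–4 apply whenever $t<r$, and then $E(t)\le t$. Induction shows that the method is well defined and gives (2.12)–(2.14). The nonincreasing sequence $(t_n)$ has a limit $t_\infty<r$, and continuity gives $t_\infty\le E(t_\infty)$. By (2.5), this forces $t_\infty=0$.

If $F(y^*)=0$, the mean value inequality on the segment $[0,y^*]\subseteq D$ gives $\|y^*\|=\|Q(y^*)\|\le W(\|y^*\|)$. In the Lipschitz case $E(t)/t^4$ is nondecreasing and $E(r_3)=r_3$, which gives (2.15). $\square$

We next show that Theorem 2.1 is exact in the Lipschitz case. The construction uses the classical observation that the shift on $\ell^1$ turns the triangle inequality for a power series in a contraction into an equality.

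**Theorem 2.2.** *Let $\beta\ne0$, and consider the Lipschitz case (2.6).*

*(i) For each $t\in(0,1/L_0)$ there exist a finite-dimensional real Banach space $X$, a $C^1$ map $F:X\to X$ and a point $x_0$ with $\|x_0\|=t$, such that the hypotheses of Theorem 2.1 hold with $x^*=0$ and $R=\infty$, and*

$$\|y_0\|=g_1(t)\,t,\qquad \|z_0\|=g_2(t)\,t,\qquad \|x_1\|=g_3(t)\,t. \tag{2.22}$$

*(ii) Let $R\in(0,\infty]$ and $r<\rho<\infty$. There exist an operator satisfying the hypotheses of Theorem 2.1 and a point $x_0\in U(x^*,\rho)$ for which $x_1$ is undefined or lies outside $U(x^*,\rho)$.*

*(iii) The radius $r^*$ is the largest number $\rho$ with the following property. Whenever $F(x^*)=0$, $F'(x^*)$ has a bounded inverse, and the inequalities (2.10), (2.11) hold on a domain $D\supseteq\bar U(x^*,\rho)$, method (1.2) is well defined and converges to $x^*$ from every point of $U(x^*,\rho)$.*

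*Proof.* Fix $t$. All the quantities in (2.2)–(2.4) are evaluated at this $t$. We extend $W(\sigma)=L_0\sigma^2/2$ to all real $\sigma$.

*Step 1: scalar extremal functions.* Call $\varphi\in C^1(\mathbb R)$ *admissible* if $\varphi(0)=0$, $|\varphi'(\sigma)|\le L_0|\sigma|$ for all $\sigma$, and $\varphi'$ is $L$-Lipschitz. The function $W$ is admissible.

For $s>0$ and $0<\theta\le1$, put

$$\sigma_-=\theta(1-\tau_\theta)s,\qquad \sigma_+=\sigma_-+\tau_\theta s\le s.$$

By the definition of $\tau_\theta$, we have $L(\sigma_+-\sigma_-)=L_0(\sigma_++\sigma_-)$. Define an admissible function $\varphi_{s,\theta}$ by $\varphi_{s,\theta}(0)=0$ and

$$\varphi_{s,\theta}'(\sigma)=\max\Big\{-L_0|\sigma|,\ \min\big\{L_0|\sigma|,\ L_0\sigma_++L(\sigma-\sigma_+)\big\}\Big\}.$$

This derivative equals $-L_0\sigma$ on $[0,\sigma_-]$, has slope $L$ on $[\sigma_-,\sigma_+]$, and equals $L_0\sigma$ on $[\sigma_+,\infty)$.

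Consider the points $\theta(1-\tau)s$ and $\theta(1-\tau)s+\tau s$. For $\tau\le\tau_\theta$, both lie in $[\sigma_-,\sigma_+]$. For $\tau\ge\tau_\theta$, the first lies in $[0,\sigma_-]$ and the second in $[\sigma_+,\infty)$. In both cases the increment of $\varphi_{s,\theta}'$ between them equals the integrand in (2.1).

Put $\Phi=\varphi_{t,1}$ and, if $\kappa>0$, $\Psi=\varphi_{b,\lambda}$. Integrating as in the proofs of (2.17) and (2.18), we obtain

$$t\Phi'(t)-\Phi(t)=\xi,\qquad \kappa\Psi(b)-(\kappa+1)\Psi(m)=\lambda J(b,\lambda). \tag{2.23}$$

Note also that $\Psi-W$ is constant on $[b,\infty)$.

*Step 2: the space.* Put $N=0$ if $\beta\le1$, and $N=\lceil\beta\rceil-1$ if $\beta>1$. For $\beta>0$, we have $d_j>0$ exactly when $j<N$. Let $Y$ be the space of real vectors

$$u=\sum_{j=0}^Nu_je_j+\eta_1f_1+\eta_2f_2,\qquad \|u\|=\sum_{j=0}^N|u_j|+\max\{|\eta_1|,|\eta_2|\},$$

where $e_0,\dots,e_N,f_1,f_2$ form a basis. Define

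$$Tu=\sum_{j=0}^Nu_je_{\min\{j+1,N\}}+\eta_1(f_1+f_2),\qquad \Lambda_i(u)=\sum_{j=0}^Nu_j+\eta_i\quad(i=1,2).$$

Then $\|T\|\le1$, $\|\Lambda_i\|\le1$ and $\Lambda_1T=\Lambda_2T=\Lambda_1$. Define two further functionals by

$$P(u)=\sum_{j<N}u_j,\quad V(u)=u_N+\eta_1\qquad\text{if }\beta>0,$$

and by $P=\Lambda_1$, $V=0$ if $\beta<0$. In both cases $P+V=\Lambda_1$ and $|P(u)|+|V(u)|\le\|u\|$.

*Step 3: the operator.* For admissible $\varphi$, define a function on $Y$ by

$$q_\varphi=\varphi(P)+L_0\Big(PV+\tfrac12V|V|\Big).$$

Its derivative is

$$q_\varphi'(u)=\big(\varphi'(P(u))+L_0V(u)\big)P+L_0\big(P(u)+|V(u)|\big)V.$$

Using $|P|+|V|\le\|\cdot\|$ and $L_0\le L$, we find that $q=q_\varphi$ satisfies

$$\|q'(u)\|\le L_0\|u\|,\qquad \|q'(u)-q'(\tilde u)\|\le L\|u-\tilde u\|. \tag{2.24}$$

Put $q_1=q_W$. Put $q_2=-W(V)$ if $0<\beta\le1$, and $q_2=q_\Psi$ otherwise. Both $q_1$ and $q_2$ vanish at $0$ and satisfy (2.24).

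Let $X=\mathbb R\times Y$, with norm $\|(\sigma,u)\|=|\sigma|+\|u\|$, and identify $Y$ with $\{0\}\times Y$. Define $F=I+Q$, where

$$Q(\sigma,u)=\Phi(\sigma)e_0-L_0\sigma Tu+q_1(u)f_1+q_2(u)f_2\in Y.$$

For $(\delta,v)\in X$,

$$Q'(\sigma,u)(\delta,v)=\delta\big(\Phi'(\sigma)e_0-L_0Tu\big)-L_0\sigma Tv+\big(q_1'(u)v\big)f_1+\big(q_2'(u)v\big)f_2.$$

The last two coordinates carry the maximum norm. Hence this vector has norm at most $L_0(|\sigma|+\|u\|)(|\delta|+\|v\|)$. In the same way,

$$\begin{aligned}\big\|\big(Q'(\sigma,u)-Q'(\tilde\sigma,\tilde u)\big)(\delta,v)\big\|\le{}&|\delta|\big(L|\sigma-\tilde\sigma|+L_0\|u-\tilde u\|\big)\\&+\|v\|\big(L_0|\sigma-\tilde\sigma|+L\|u-\tilde u\|\big).\end{aligned}$$

Thus $F(0)=0$, $F'(0)=I$, and (2.10), (2.11) hold on all of $X$.

*Step 4: the first two substeps.* Take $x_0=(t,0)$, write $y=y_0$ and $z=z_0$, and use the notation of the preceding proof. The operator $S$ acts on $Y$ as $\ell T$, and $h=\xi e_0$ by (2.23). Hence (2.19) gives

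$$y=\xi\sum_{j\ge0}\ell^je_{\min\{j,N\}}.$$

So $\|y\|=a$. The numbers $P(y)$ and $V(y)$ are nonnegative with sum $a$, and therefore $q_1(y)=W(a)$.

For each $j\ge0$, the vector $T^jQ(y)$ has $f_1$-coordinate $W(a)$, and all its $e$-coordinates vanish. By (2.19),

$$\big(P(z),V(z)\big)=\begin{cases}(m,\ m-c),&\beta>0,\\ (c,\ 0),&\beta<0.\end{cases}$$

It follows that $\|z\|\ge c$. It also follows that $q_1(z)=2W(m)-W(c)$ for $\beta>0$, and $q_1(z)=W(c)$ for $\beta<0$. Since $m=a$ when $\beta<0$, in both cases

$$\beta\big(q_1(y)-q_1(z)\big)=E_1. \tag{2.25}$$

*Step 5: the third substep.* We evaluate $q_2$. When $\kappa>0$, we have $q_2=q_1+(\Psi-W)(P)$.

- If $0<\beta\le1$, then $V(y)=a$ and $V(z)=-c$. So $q_2(y)=-W(a)$ and $q_2(z)=-W(c)$.
- If $\beta>1$, then $P(y)=\xi\sum_{j<N}\ell^j\ge b$. So $q_2(y)=W(a)+\Psi(b)-W(b)$ and $q_2(z)=\Psi(m)+W(m)-W(c)$.
- If $\beta<0$, then $P(y)=m$ and $P(z)=c\ge b$. So $q_2(y)=\Psi(m)$ and $q_2(z)=W(c)+\Psi(b)-W(b)$.

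Together with (2.23), these values give in each case

$$(\beta-1)q_2(y)-\beta q_2(z)=E_2. \tag{2.26}$$

On $Y$ we have $K=\sum_{j\ge1}\ell^jT^j$. Hence $\Lambda_2K=k\Lambda_1$ and $\Lambda_2K^2=k^2\Lambda_1$ there. Also $\Lambda_iQ=q_i$ on $Y$. Apply $\Lambda_2$ to (2.20) and use (2.25) and (2.26):

$$\|x_1\|\ge\Lambda_2(x_1)=k^2\big(a+W(a)\big)+kE_1+E_2=E.$$

Steps 2–4 of the preceding proof give $\|z\|\le c$ and $\|x_1\|\le E$. This proves (i).

*Step 6: optimality of the radii.* For (ii), we use operators from (i), restricted to $D=U(0,R)$. If $\rho>R$, we can take $x_0\notin D$. Otherwise there is $t<\min\{\rho,1/L_0\}$ such that

$$a(t)>R\quad\text{or}\quad c(t)>R\quad\text{or}\quad E(t)>\rho.$$

For $\rho<1/L_0$ this follows from (2.9), strict monotonicity of the $g_i$ and continuity. For $\rho\ge1/L_0$ it follows from $E(t)\to\infty$ as $t\to1/L_0$. For the example that corresponds to this $t$, either $y_0$ or $z_0$ lies outside $D$, or $\|x_1\|>\rho$.

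For (iii), Theorem 2.1 with $R=r^*$ and (2.9) show that $r^*$ has the stated property. If $\rho>r^*$, there is in the same way a $t<\min\{\rho,1/L_0\}$ with $\max\{a(t),c(t),E(t)\}>\rho$. Restrict the corresponding example to $D=\bar U(0,\rho)$. One of $y_0,z_0,x_1$ lies outside $D$, so the method breaks down. $\square$

**Remark 2.3.** Items 1–3 concern the Lipschitz case.

1. Simpler bounds are sometimes convenient. Put $G=g_1+\ell g_1^2/2$. By (2.3) and $m\le a$,

   $$g_2\le g_1+\frac{(1+k)G}{|\beta|}. \tag{2.27}$$

   If $a,c\le t$, then $E_1\le\ell|\beta|(a+c-2m)=kGt$. Formula (2.8) and $m\le a$ give $E_2\le E_1+W(a)$. Hence

   $$g_3\le k(1+2k)G+\frac{\ell g_1^2}{2}\qquad\text{whenever }g_1,g_2\le1. \tag{2.28}$$

2. We have $r^*>\hat r$ for every $\beta\ne0$ and every $M\ge1$. To see this, take $t=\hat r$. By (2.7) and (2.1), $k/2\le g_1\le Lt/(2(1-L_0t))$. Thus (1.4) implies

   $$g_1\le\frac14,\qquad k\le\frac12,\qquad \frac{(1+k)g_1}{|\beta|}\le1-2g_1.$$

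   By (2.27), $g_2\le g_1+(1-2g_1)(1+g_1)<1$. By (2.28), $g_3\le\frac9{32}+\frac1{32}<1$. This proves the inequality.

   The operators in Theorem 2.2 satisfy $\|F'(x)\|\le2$ on $U(0,1/L_0)$. So for $M\ge2$, the number $r^*$ is the best radius that can be put in [4, Theorem 2.1].

3. If $|\beta|\ge1$, then $r^*>1/(5L_0)$, whatever the value of $L$. Indeed, at $t=1/(5L_0)$ we have $k=1/4$, $g_1\le3/8$ and $G<2/5$. Then (2.27) and (2.28) give $g_2<1$ and $g_3<1$. On the other hand, (1.4) gives $\hat r\le2/(|\beta|L)$. Consequently

   $$\frac{r^*}{\hat r}>\frac{|\beta|L}{10L_0}\qquad(|\beta|\ge1),$$

   so the gain is unbounded both in $|\beta|$ and in $L/L_0$.

4. Optimality has the meaning stated in Theorem 2.2, and it refers to the class of all Banach spaces. We do not claim it for a prescribed space such as $\mathbb R$ or a Hilbert space, for nonlinear $w_0$ and $w$, or under an additional bound $M<2$. On a large domain, an orbit that starts outside $U(x^*,r)$ may first move away from $x^*$ and still converge. We do not determine the radius for convergence of that kind.

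## 3. Numerical examples

The values below are rounded solutions of the scalar equations of Section 2. Examples 3.1 and 3.2 are taken from [4]. The value of $\beta$ is not stated there, but the printed radii agree with $\beta=1/2$, which we use for these two examples. For $0<\beta\le1$, the Lipschitz formulas reduce to

$$g_2=\frac{(1+k)g_1+kg_1^2/2}{\beta}-g_1,\qquad g_3=k^2g_1+\frac\ell2\big(k^2+\beta k+1-\beta\big)g_1^2+\frac{\beta k}{2}g_2^2.$$

**Example 3.1.** On the closed unit ball of $\mathbb R^3$ with the maximum norm, consider

$$F(u_1,u_2,u_3)=\Big(e^{u_1}-1,\ \frac{e-1}{2}u_2^2+u_2,\ u_3\Big),\qquad x^*=0.$$

We may take $L_0=e-1$, $R=1/L_0\approx0.582$ and $L=e^{1/L_0}$. Then

$$r_1\approx0.383,\qquad r_2\approx0.242,\qquad r_3\approx0.276.$$

Since $a(r_3)<r_3$ and $c(r_3)\approx0.420<R$, we obtain $r\approx0.276$. The radius in [4] is $\hat r\approx0.0826$.

**Example 3.2.** On the closed unit ball of $C[0,1]$, consider

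$$F(\phi)(s)=\phi(s)-5\int_0^1s\tau\,\phi(\tau)^3\,d\tau,\qquad x^*=0.$$

With $R=1$ and the constants $L_0=7.5$, $L=15$ used in [4], we find

$$r_1\approx0.0727,\qquad r_2\approx0.0459,\qquad r=r_3\approx0.0562.$$

The radius in [4] is $\hat r\approx0.0101$. Theorem 2.1 also applies with $w_0(s)=7.5s^2$ and $w\equiv\infty$, and it then gives $r\approx0.222$.

**Example 3.3.** Let $L_0=L=1$ and $M=2$, as for the function $F(x)=x+x^2/2$ of the introduction. The radii depend on $\beta$ as follows.

| $\beta$ | $-10$ | $-1$ | $1/5$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| $\hat r$, from [4] | 0.037 | 0.095 | 0.077 | 0.131 | 0.151 | 0.131 |
| $r^*$ | 0.492 | 0.414 | 0.255 | 0.423 | 0.513 | 0.515 |
| $r=r_3$, for $R=\infty$ | 0.492 | 0.465 | 0.428 | 0.479 | 0.513 | 0.515 |

Formula (1.4) favors $\beta=1$, the classical three-step method with a frozen derivative. The exact radius is slightly larger at $\beta=2$.

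**Example 3.4.** Let $F(u_1,u_2)=(u_1+u_2^2,\ u_2+u_1^2)$ on $\mathbb R^2$, with $x^*=0$ and $x_0=(t,0)$. Then $y_0=(0,t^2)$ and $z_0=(1-1/\beta)y_0+O(t^4)$. The matrix $S$ satisfies $S^2=0$, so $K^2=0$, and (2.20) gives

$$x_1=\Big(1-\frac1\beta\Big)(t^4,0)+O(t^5).$$

Thus, for $\beta\neq1$, the exponent four in the one-step estimate (2.15) cannot be raised even for this quadratic system. This includes $\beta=1/5$, the value for which the method has order five on smooth scalar equations.
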